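# Edges of a Gaussian graphical model for which the likelihood ratio test is uniformly most powerful unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian graphical model with complete graph, the likelihood ratio test for an edge is the sample partial correlation test, and it is known to be uniformly most powerful unbiased (UMPU). We find all graphs and edges for which this remains true. The sample size $n$ is assumed to exceed the number $N$ of variables, and critical values are constants. If the edge lies in exactly one maximal clique and on no chordless cycle, the UMPU test is both a likelihood ratio test and a partial correlation test. For every other edge the likelihood ratio test is biased, for every $n>N$ and every positive critical value. For such an edge no partial correlation test is UMPU, and no single statistic gives the UMPU tests for all sample sizes and levels. In an example with $n=2N$ and a fixed partial correlation, the power of the UMPU test tends to one while the power of the likelihood ratio test of the same level tends to zero.

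**Keywords:** Conditional independence; Covariance selection; Likelihood ratio test; Similar tests; Tests of Neyman structure; Uniformly most powerful unbiased tests.

## 1. Introduction.

Consider a normal random vector $X=(X_1,\ldots,X_N)$ whose concentration graph is known to be contained in a given graph $G$. The elementary step of model selection is to test whether an edge $e=\{i,j\}$ can be deleted from $G$, that is, whether $X_i$ and $X_j$ are conditionally independent given the other variables [2], [10]. For complete $G$ and sample size $n>N$, Koldanov, Koldanov, Kalyagin and Pardalos [9] showed that the uniformly most powerful unbiased (UMPU) test reduces to the sample partial correlation test, which is also the likelihood ratio test. A UMPU test exists for every $G$, but its critical values are functions of the data. We ask how far the reduction to one statistic with a constant critical value can be extended.

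Earlier work gives sufficient conditions. If $G$ and $G-e$ are both chordal, the likelihood ratio is a function of one partial correlation and has an exact null distribution [6], [10, Ch. 5]. For general nested models Eriksen [5] proposed an approximation by a product of beta variables and gave conditions under which it is exact. Drton and Perlman [4, Section 5.1] use the knowledge of $G$ to test a partial correlation given a separating set. A converse is known in a different setting: Bar-Lev, Bshouty and Letac [1] characterized the one-parameter natural exponential families in which the two-sided UMPU and likelihood ratio tests coincide. We know of no converse for graphical models. There nuisance parameters are present, and in general the likelihood ratio has no closed form.

We prove such a converse for $n>N$. Call an edge *free* if it lies in exactly one maximal clique and on no chordless cycle. The result of [9] extends to free edges by standard decomposition formulas. Our main result is that it extends to no other edge. If $e$ is not free, the null rejection probability of the likelihood ratio test depends on the nuisance parameters for each $n>N$ and each constant positive critical value, so the test is biased. The UMPU test is then not a partial correlation test, and no other statistic yields it for all sample sizes and levels. The proof lets adjacent variables become perfectly correlated. This transforms the graph and preserves similarity of the test, and an extremal argument leaves two cases that can be computed.

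Section 2 fixes the notation. Sections 3 and 4 describe the UMPU test and the likelihood ratio test for an arbitrary graph. Section 5 proves the characterization. Section 6 gives an example in which the likelihood ratio test loses all its power.

## 2. Notation and problem statement.

Let $G$ be a graph on $V=\{1,\ldots,N\}$. A *clique* is a set of pairwise adjacent vertices, possibly empty. A *chordless cycle* is an induced cycle of length at least four, and $G$ is *chordal* if it has none. Denote by $L_G$ the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. We identify symmetric matrices with quadratic forms, so that $L_G$ is spanned by the squares $x_k^2$ and the products $x_kx_l$ over the edges of $G$.

The model consists of the distributions $N(\mu,K^{-1})$, where $\mu$ is arbitrary and $K=(\sigma^{k,l})\in L_G$ is positive definite. Fix an edge $e=\{i,j\}$ and put $H=G-e$. Within the model we test
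$$
h:\ \sigma^{i,j}=0\quad\text{vs}\quad \sigma^{i,j}\ne0. \tag{1}
$$
Thus $h$ states that $K\in L_H$.

Throughout, $n>N$, $m=n-1$ and $0<\alpha<1$. The matrix $S=(s_{k,l})$ of centered sums of squares and products has the Wishart distribution with $m$ degrees of freedom. It is the Gram matrix of vectors $y_1,\ldots,y_N\in\mathbb R^m$, which are independent and standard normal when $K=I$. We write $S_A$ for a principal submatrix, $S_{A\cdot B}$ and $s_{k,l\cdot B}$ for a Schur complement and its entries, and $r_{k,l\cdot B}$ for the sample partial correlation given $X_B$. A *partial correlation test* rejects $h$ when $|r_{i,j\cdot A}|>\xi$, for a fixed set $A\subseteq V\setminus\{i,j\}$ and a constant $\xi\in(0,1)$.

A test is *similar* of level $\alpha$ if its rejection probability equals $\alpha$ everywhere on $h$. It is *unbiased* of level $\alpha$ if this probability is at most $\alpha$ on $h$ and at least $\alpha$ on the alternative. It is *biased* if it is unbiased of no level. Power functions are continuous and every point of $h$ is a limit of alternatives, so an unbiased test is similar.

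Let $C$ be the set of common neighbors of $i$ and $j$. The edge $e$ lies in exactly one maximal clique iff $C$ is a clique. It lies on a chordless cycle iff $H$ contains an induced path of length at least three from $i$ to $j$, that is, iff $H-C$ contains a path from $i$ to $j$. Therefore
$$
e\text{ is free}\iff C\text{ is a clique and separates }i\text{ from }j\text{ in }H .
$$

## 3. Test of Neyman structure for an edge.

Let $T$ consist of the diagonal entries of $S$ and the entries on the edges of $H$. Under $h$ the distributions of $S$ form an exponential family with an open parameter set, and $T$ is complete and sufficient. Hence a test $\varphi(S)$ is similar of level $\alpha$ iff
$$
E_h[\varphi(S)\mid T]=\alpha\quad\text{almost everywhere.} \tag{2}
$$
Given $T$, the other entries of $S$ have null density proportional to $(\det S)^{(n-N-2)/2}$ on the bounded set where $S$ is positive definite. Let $Q_T$ be the resulting conditional distribution of $s_{i,j}$. It has a positive density on a bounded open interval $J_T$.

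The distributions of the whole sample also form an exponential family. The statistic for its nuisance parameters is equivalent to $(\bar X,T)$, and $S$ is independent of the sample mean $\bar X$. By [11, Theorem 4.4.1] the UMPU test for (1) accepts $h$ when $c'(T)<s_{i,j}<c''(T)$, where
$$
\int_{t\notin(c',c'')}dQ_T(t)=\alpha,\qquad 
\int_{t\notin(c',c'')}(t-\bar t\,)\,dQ_T(t)=0, \tag{3}
$$
and $\bar t$ is the mean of $Q_T$. Denote its rejection region by $R_{n,\alpha}$. This set of matrices is a cone, so it does not matter whether $S$ is divided by $n$.

The UMPU test is unique almost everywhere. Indeed, another UMPU test has the same power function. By completeness its conditional expectation given $(\bar X,T,s_{i,j})$ is the indicator of $R_{n,\alpha}$. Since the test takes values in $[0,1]$, it equals this indicator.

## 4. Likelihood ratio test.

Let $L$ be a linear space of symmetric matrices that contains a positive definite matrix. For positive definite $S$ put
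$$
\ell_L(S)=\max_{K\in L,\ K\succ0}\,[\log\det K-\operatorname{tr}KS],\qquad
D_L(S)=\max_{R\succ0,\ R-S\perp L}\det R .
$$
The maximizer $\hat K$ satisfies $\hat K^{-1}-S\perp L$. Moreover $\log\det\hat K-\operatorname{tr}\hat KR\le-\log\det R-N$, with equality at $R=\hat K^{-1}$. This gives Dempster's duality $\ell_L=-N-\log D_L$ [2].

Write $D_G$ for $D_{L_G}$. It is the largest determinant of a positive definite matrix that agrees with $S$ on the diagonal and on the edges of $G$. Twice the log-likelihood ratio for (1) is $n\Lambda$, where
$$
\Lambda=\Lambda_{G,e}(S)=\ell_{L_G}(S)-\ell_{L_H}(S)=\log D_H(S)-\log D_G(S).
$$
The *likelihood ratio test* rejects $h$ when $\Lambda>c$, for a constant $c>0$.

For fixed $T$ let $f(t)$, $t\in J_T$, be the value of $\log D_G$ at $s_{i,j}=t$. Then
$$
\Lambda=\max_t f(t)-f(s_{i,j}). \tag{4}
$$
The function $f$ is strictly concave because $\log\det$ is. It tends to $-\infty$ at both ends of $J_T$, since otherwise compactness would give a positive definite completion at an endpoint.

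By strict concavity, (4) takes any given value at no more than two points of $J_T$. Thus the distribution of $\Lambda$ has no atoms. The same argument applies to $\ell_{L_1}-\ell_{L_0}$ whenever $L_0\subset L_1$ has codimension one and contains a positive definite matrix.

We shall use the standard decomposition formula [10, Ch. 5]. If $V=A\cup B$, the set $A\cap B$ is a clique, and no edge joins $A\setminus B$ to $B\setminus A$, then
$$
D_G(S)=\frac{D_{G[A]}(S_A)\,D_{G[B]}(S_B)}{\det S_{A\cap B}} . \tag{5}
$$

**Lemma 1.** *Let $W$ be a set that contains $i,j$ and is disjoint from $C$. Suppose that $C$ is a clique, that every vertex of $C$ is adjacent to every vertex of $W$, and that the neighborhood of each component of $G-(W\cup C)$ is a clique of $H$. Then $\Lambda_{G,e}(S)=\Lambda_{G[W],e}(S_{W\cdot C})$.*

*Proof.* Remove the components one at a time, applying (5) to both $G$ and $H$, with $B$ equal to a component together with its neighborhood. This set does not contain both $i$ and $j$. So $G[B]=H[B]$, and the factors for $B$ and $A\cap B$ cancel in $D_H/D_G$. We may therefore assume $V=W\cup C$.

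All entries in the rows indexed by $C$ are now prescribed. Hence $D_G(S)=\det S_C\cdot D_{G[W]}(S_{W\cdot C})$, and likewise for $H$. ∎

For $0\le q\le N-2$ and $c>0$ define
$$
\beta_q(c)=P(-\log B_q>c),\qquad B_q\sim Be\Big(\frac{m-q-1}{2},\frac12\Big).
$$
The beta family has a strictly monotone likelihood ratio in its first parameter. Thus $\beta_q(c)$ is strictly increasing in $q$.

**Proposition.** *Let $e$ be free and $n>N$. Then $\Lambda=-\log(1-r_{i,j\cdot C}^2)$, and $P(\Lambda>c)=\beta_{|C|}(c)$ everywhere on $h$. The test $\Lambda>c$ is the UMPU test of this level.*

*Proof.* No component of $G-(C\cup\{i,j\})$ is adjacent to both $i$ and $j$. So Lemma 1 with $W=\{i,j\}$ gives the formula for $\Lambda$.

Under $h$ the global Markov property makes $X_i$ and $X_j$ independent given $X_C$. Then $r_{i,j\cdot C}$ has density proportional to $(1-r^2)^{(m-|C|-3)/2}$, which gives the rejection probability.

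By Basu's theorem $r_{i,j\cdot C}$ is independent of $T$ under $h$. Its distribution is symmetric, and for fixed $T$ it is an increasing affine function of $s_{i,j}$. Hence the test satisfies both equations (3). ∎

For complete $G$ this is the theorem of [9].

## 5. Edges for which the two tests coincide.

We now show that the Proposition covers all possible cases.

**Theorem 1.** *Let $e$ be an edge of $G$ that is not free.*

*(a) For every $n>N$ and every constant $c>0$, the likelihood ratio test $\Lambda>c$ is not similar. In particular it is biased and is not UMPU.*

*(b) For every $n>N$ and every level $\alpha$, no partial correlation test is UMPU.*

*(c) There is no measurable real function $\Psi$ on the positive definite matrices such that, for all $n>N$ and all $\alpha$, the UMPU test has almost everywhere the form $\Psi(S)>\psi_{n,\alpha}$ with a constant $\psi_{n,\alpha}$.*

*Proof of (a).* Fix $N,n,c$ and $\alpha$. Call a pair $(G,e)$ *exact* if $P(\Lambda_{G,e}>c)=\alpha$ for all positive definite $K\in L_{G-e}$. By (4) a rejection probability cannot be $0$ or $1$. So it suffices to show that the edge of every exact pair is free.

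We need three lemmas. For linear spaces, $L^\varepsilon\to L$ will mean that some basis of $L^\varepsilon$ converges to a basis of $L$.

**Lemma 2.** *Let $(G,e)$ be exact. Suppose that $A_\varepsilon$ are invertible matrices and that $A_\varepsilon^\top L_GA_\varepsilon\to L_1$ and $A_\varepsilon^\top L_HA_\varepsilon\to L_0$ as $\varepsilon\to0$. Then $P(\ell_{L_1}(S)-\ell_{L_0}(S)>c)=\alpha$ for every positive definite concentration matrix $K\in L_0$.*

*Proof of Lemma 2.* The value $\ell_L(S)$ is jointly continuous in $S$ and in a basis of $L$. To see this, write the objective in the coordinates of the basis. Its Hessian at the maximizer is negative definite. The implicit function theorem gives a critical point that depends continuously on $S$ and on the basis, and by concavity this point is the maximizer.

Choose positive definite $K_\varepsilon\in A_\varepsilon^\top L_HA_\varepsilon$ with $K_\varepsilon\to K$. Put $S_\varepsilon=K_\varepsilon^{-1/2}S_*K_\varepsilon^{-1/2}$, where $S_*$ is a standard Wishart matrix with $m$ degrees of freedom. Then $A_\varepsilon S_\varepsilon A_\varepsilon^\top$ is a Wishart matrix whose concentration matrix lies in $L_H$. For invertible $A$ one has
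$$
\ell_L(ASA^\top)=\ell_{A^\top LA}(S)-2\log|\det A| .
$$
Exactness therefore gives
$$
P\big(\ell_{A_\varepsilon^\top L_GA_\varepsilon}(S_\varepsilon)-\ell_{A_\varepsilon^\top L_HA_\varepsilon}(S_\varepsilon)>c\big)=\alpha .
$$
The statistic converges almost surely to $(\ell_{L_1}-\ell_{L_0})(K^{-1/2}S_*K^{-1/2})$, which has no atom at $c$. ∎

**Lemma 3.** *If $(G,e)$ is exact and $G$ is chordal, then $\alpha\ge\beta_{|C|}(c)$.*

*Proof of Lemma 3.* A chordal graph that is not complete has two nonadjacent vertices whose neighborhoods are cliques [3]. One of them is outside $\{i,j\}$. By induction we can order $V$, starting with $i,j$, so that the set $\pi(v)$ of earlier neighbors of each vertex $v$ is a clique. Put $d_v=s_{v,v\cdot\pi(v)}$. Repeated use of (5) gives $D_G=\prod_v d_v$.

Take $K=I$. Given the earlier vectors $y_k$, the vector $(s_{v,k})_{k\in\pi(v)}$ is $N(0,S_{\pi(v)})$, and $d_v$ is an independent $\chi^2_{m-|\pi(v)|}$ variable. So $(T,s_{i,j})$ has density proportional to $e^{-\operatorname{tr}S/2}\,w_T(s_{i,j})$, where
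$$
w_T=\prod_{v\in V}(\det S_{\pi(v)})^{-1/2}\,d_v^{(m-|\pi(v)|-2)/2}.
$$
The density of $Q_T$ on $J_T$ is therefore proportional to $w_T$.

Let $T$ tend to its value at $S=I$, through points at which (2) holds for the test $\Lambda>c$. The following limits are locally uniform in $t=s_{i,j}\in(-1,1)$. One has $d_j\to1-t^2$, and $d_v\to1$ for $v\ne j$. Also $\det S_{\pi(v)}\to1-t^2$ for $v\in C$, and $\det S_{\pi(v)}\to1$ for $v\notin C$. Consequently
$$
f(t)\to\log(1-t^2),\qquad w_T(t)\to w(t)=(1-t^2)^{(m-|C|-3)/2}.
$$
By (4) and concavity of $f$, the acceptance interval $\{\Lambda\le c\}$ converges to $[-\xi,\xi]$, where $\xi^2=1-e^{-c}$. The integral of $w_T$ over this interval converges to $\int_{-\xi}^{\xi}w$. By Fatou's lemma, $\liminf\int_{J_T}w_T\ge\int_{-1}^1w$. Hence
$$
1-\alpha\le\frac{\int_{-\xi}^{\xi}w}{\int_{-1}^1w}=1-\beta_{|C|}(c). \qquad ∎
$$

**Lemma 4.** *Let $G$ be the cycle of length four, and let $S$ have $m\ge4$ degrees of freedom. Then the test $\Lambda>c$ is not similar for any $c>0$.*

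*Proof of Lemma 4.* Let $H$ be the path $i,a,b,j$, and suppose that the test is similar of level $\alpha$. The substitution $x_i\mapsto x_a+\varepsilon x_i$, $x_j\mapsto x_b+\varepsilon x_j$ preserves $L_H$. It maps $x_ix_j$ to
$$
x_ax_b+\varepsilon(x_ix_b+x_ax_j)+\varepsilon^2x_ix_j .
$$
So Lemma 2 applies with $L_0=L_H$ and $L_1=L_H+\mathbb R\,(x_ix_b+x_ax_j)$. By (2), the test $\log D_H-\log D_{L_1}>c$ has conditional level $\alpha$ for almost every $T$.

Put $r_1=r_{i,b\cdot a}$ and $r_2=r_{a,j\cdot b}$. For fixed $T$, prescribing $s_{i,b}+s_{a,j}$ is the same as prescribing $r_1+\delta r_2$, where
$$
\delta=\delta(T)=\Big(\frac{s_{a,a\cdot b}\,s_{j,j\cdot b}}{s_{i,i\cdot a}\,s_{b,b\cdot a}}\Big)^{1/2}.
$$
By (5), the maximum of $\det S$ over the entry $s_{i,j}$ alone is $D_H\,(1-r_1^2)(1-r_2^2)$. Let $\xi^2=1-e^{-c}$ and
$$
E=\{(\rho_1,\rho_2)\in(-1,1)^2:\ (1-\rho_1^2)(1-\rho_2^2)\ge1-\xi^2\}.
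$$
The test accepts iff $r_1+\delta r_2=\rho_1+\delta\rho_2$ for some point of $E$. This set is compact, convex and symmetric. So the test rejects iff
$$
|r_1+\delta r_2|>\zeta(\delta):=\max_E\,(\rho_1+\delta\rho_2).
$$
The coordinate $\rho_1$ has its unique maximum on $E$ at $(\xi,0)$. Near this point the boundary of $E$ is $\rho_1=\xi-(1-\xi^2)\rho_2^2/(2\xi)+O(\rho_2^4)$. Therefore
$$
\zeta(\delta)=\xi+\frac{\xi\,\delta^2}{2(1-\xi^2)}+o(\delta^2),\qquad \delta\to0 .
$$

We compute the conditional distribution at $K=I$. Given $y_a$ and $y_b$, the direction of the residual of $y_i$ on $y_a$ is uniform in $y_a^\perp$ and independent of $(s_{i,i},s_{i,a})$. The same holds, independently, for the residual of $y_j$ on $y_b$. Hence $r_1$, $r_2$ and $T$ are independent. Each of $r_1,r_2$ has density $p(r)\propto(1-r^2)^{(m-4)/2}$, mean zero and variance $1/(m-1)$.

Let $\bar F(z)=P(r_1>z)$. Since $r_2$ is bounded and $p$ is smooth near $\xi$, the conditional rejection probability is
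$$
\begin{aligned}
2E\,\bar F(\zeta(\delta)-\delta r_2)
&=2\bar F(\xi)-2p(\xi)\,(\zeta(\delta)-\xi)-\frac{p'(\xi)\,\delta^2}{m-1}+o(\delta^2)\\
&=2\bar F(\xi)-\frac{3\,\xi\,p(\xi)}{(m-1)(1-\xi^2)}\,\delta^2+o(\delta^2).
\end{aligned} \tag{6}
$$
Here we used $p'(\xi)=-(m-4)\,\xi\,p(\xi)/(1-\xi^2)$.

The variable $\delta(T)$ falls in every interval $(0,\eta)$ with positive probability. So (6) equals $\alpha$ along a sequence of positive $\delta$ tending to zero. This is impossible, because the coefficient of $\delta^2$ is not zero. ∎

We return to part (a). Let $\{u,v\}$ be an edge of $H$. For $F=G$ or $F=H$ define a graph $F'$ as follows. A vertex $k\notin\{u,v\}$ is adjacent to $v$ in $F'$ iff it is adjacent in $F$ to at least one of $u,v$. It is adjacent to $u$ in $F'$ iff it is adjacent in $F$ to both. All other adjacencies are kept.

This is the transformation of Kelmans [8], and we call it the *move* $u\to v$. It preserves inclusion and the number of edges. Thus $H'=G'-e'$ for some edge $e'$. Let $C'$ be the set of common neighbors of the ends of $e'$.

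*A move preserves exactness.* We realize it as a limit of linear substitutions, an idea familiar from algebraic shifting [7]. The substitution $x_u\mapsto x_v+\varepsilon x_u$ preserves the span of $x_u^2,x_ux_v,x_v^2$, which is contained in $L_F$. If $k$ is adjacent to both $u$ and $v$, it preserves the span of $x_ux_k,x_vx_k$. If $k$ is adjacent to $u$ only, it maps $x_ux_k$ to $(x_v+\varepsilon x_u)x_k$, which tends to $x_vx_k$. It fixes the other basis elements. So the image of $L_F$ tends to $L_{F'}$, and Lemma 2 applies.

Let $\Phi(G,e)$ be the sum of the squared degrees in $G$ plus the same sum in $H$. Suppose that in $F$ exactly $p_u$ vertices outside $\{u,v\}$ are adjacent to $u$ only, and $p_v$ to $v$ only. The move then adds $2p_up_v$ to the sum of squared degrees of $F$. Call an edge of $H$ *active* if $p_up_v>0$ in $G$ or in $H$. A move along an active edge strictly increases $\Phi$. Every edge of $H$ that lies on a chordless cycle of $G$ is active.

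Suppose that some exact pair on $V$ has an edge that is not free. Among such pairs choose $(G,e)$ with the largest $\Phi$. A move along an active edge then gives an exact pair with a free edge. By the Proposition,
$$
e'\text{ is free in }G'\ \text{ and }\ \beta_{|C'|}(c)=\alpha\quad\text{for every move along an active edge.} \tag{7}
$$
In particular $|C'|$ has the same value $q$ for all these moves. There are two cases.

*Case 1: $C$ contains nonadjacent vertices $a$ and $b$.* In $H$ the vertex $b$ is adjacent to $i$ but not to $a$, and $j$ is adjacent to $a$ but not to $i$. So $\{i,a\}$ is active. The move $i\to a$ gives $e'=e$, and $C'$ consists of $a$ and the neighbors of $a$ in $C$. Thus $q<|C|$.

A move $u\to v$ with $u,v\notin\{i,j\}$ gives $e'=e$ and $|C'|\ge|C|$. Indeed, $v\in C'$ if one of $u,v$ is in $C$, both are in $C'$ if both are in $C$, and other vertices are unaffected. Hence no active edge avoids $\{i,j\}$.

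On the other hand, every chordless cycle of $G$ has an edge that avoids $\{i,j\}$, because $i$ and $j$ are consecutive if both lie on it. So $G$ is chordal. Lemma 3 and (7) give $\alpha\ge\beta_{|C|}(c)>\beta_q(c)=\alpha$, a contradiction.

*Case 2: $C$ is a clique.* Since $e$ is not free, $H-C$ contains a path from $i$ to $j$. Take a shortest one, $i,a,b,\ldots,j$. It has length at least three and forms a chordless cycle with $e$, so all its edges are active.

After the move $a\to b$ we have $e'=e$, and the path $i,b,\ldots,j$ is induced in $H'$. By (7) it has length two. Thus the original path is $i,a,b,j$. For this move $C'=C\cup\{b\}$, so $q=|C|+1$.

Now apply the move $a\to i$ to $(G,e)$. It gives $e'=e$ and $C'\supseteq C\cup\{b\}$. Since $|C'|=q$, equality holds. By (7), the set $C\cup\{b\}$ is a clique and separates $i$ from $j$ in $H'$.

Put $W=\{i,a,b,j\}$. The move does not change edges within $C\cup\{b\}$, so $b$ is adjacent in $G$ to every vertex of $C$. Also, no component of $G-(W\cup C)$ is adjacent both to $j$ and to one of $i,a$. Such a component would join $i$ to $j$ in $H'-C'$.

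The move $b\to j$ gives the symmetric conclusions. The vertex $a$ is adjacent to every vertex of $C$, and no component is adjacent both to $i$ and to one of $j,b$.

The only nonadjacent pairs of $H[W\cup C]$ are therefore $\{i,j\}$, $\{a,j\}$ and $\{i,b\}$. It follows that the neighborhood of each component is a clique of $H$. By Lemma 1, $\Lambda$ is the statistic of the four-cycle $G[W]$ evaluated at $S_{W\cdot C}$.

Take $K=K_W\oplus I$, with any positive definite $K_W\in L_{H[W]}$. Then $S_{W\cdot C}$ is a Wishart matrix with concentration matrix $K_W$ and $m-|C|\ge4$ degrees of freedom. Exactness contradicts Lemma 4. This proves (a).

*Proof of (b).* Suppose that the test $|r_{i,j\cdot A}|>\xi$ is UMPU. By Section 3 it is almost everywhere a function of $(T,s_{i,j})$.

Put $B=A\cup\{i,j\}$, $P=(p_{k,l})=S_B^{-1}$ and $r=r_{i,j\cdot A}=-p_{i,j}/\sqrt{p_{i,i}p_{j,j}}$. At a point where $p_{i,i}=p_{j,j}=1$, the identity $dP=-P\,dS_B\,P$ gives, for distinct $k,l\in B$,
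$$
\frac{\partial r}{\partial s_{k,l}}=p_{i,k}p_{j,l}+p_{i,l}p_{j,k}+r\,(p_{i,k}p_{i,l}+p_{j,k}p_{j,l}).
$$
Let $P$ have unit diagonal, $p_{i,j}=-\xi$, $p_{i,k}=p_{j,k}=\eta$ for $k\in A$, and zeros elsewhere. It is positive definite for small $\eta>0$, and $r=\xi$. The derivative is $\eta(1-\xi^2)$ if exactly one of $k,l$ is in $A$, and $2\eta^2(1+\xi)$ if both are.

So on an open set of matrices a fixed small change of $s_{k,l}$ alone changes the decision. This is possible only if $\{k,l\}$ is an edge of $G$. Thus $B$ is a clique and $A\subseteq C$.

Suppose that $H-A$ contains a path from $i$ to $j$. Let the variables on the path form a Gaussian Markov chain, and let all other variables be independent of them and of each other. This distribution satisfies $h$. As the correlations along the chain tend to one, $r\to1$ in probability, so the rejection probability exceeds $\alpha$.

Therefore $A$ separates $i$ from $j$ in $H$, which forces $A\supseteq C$. Then $A=C$ and $e$ is free, a contradiction.

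*Proof of (c).* Fix $c>0$ and put $\alpha_n=e^{-nc/2}$. We first show that
$$
\mathbf 1_{R_{n,\alpha_n}}\to\mathbf 1_{\{\Lambda>c\}}\quad\text{almost everywhere as }n\to\infty. \tag{8}
$$
Fix $T$, and write $Q_n$ for $Q_T$ at sample size $n$. Let $t_0$ be the zero of $\lambda=\max f-f$, and let $t_-<t_0<t_+$ be the solutions of $\lambda=c$.

On a bounded open set the $L^p$ norms of the determinant converge to its supremum. Hence, for every nondegenerate interval $J\subseteq J_T$,
$$
\frac2n\log Q_n(J)\to-\inf_J\lambda . \tag{9}
$$
In particular the mean $\bar t_n$ of $Q_n$ tends to $t_0$.

Each of the two tails in (3) has probability at most $\alpha_n$. By (9), $\limsup c_n'\le t_-$ and $\liminf c_n''\ge t_+$. So for large $n$ the factor $|t-\bar t_n|$ lies between two positive constants on both tails. The second equation in (3) then shows that each tail has probability at least a constant times $\alpha_n$. Using (9) again, we obtain $c_n'\to t_-$ and $c_n''\to t_+$. This proves (8).

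If $\Psi$ exists, any two of the regions $R_{n,\alpha}$ are nested up to a Lebesgue null set. Fix $n_0>N$, a level $\alpha_0$, and a null distribution $P_0$ of $S$ at sample size $n_0$. Since $\Lambda$ has no atoms, there is $c>0$ with $P_0(\Lambda>c)=\alpha_0$.

By (8), the sets $R_{n_0,\alpha_0}$ and $\{\Lambda>c\}$ are nested up to a null set. They have the same probability under $P_0$, whose density is positive. So they coincide almost everywhere, contrary to (a). The theorem is proved. ∎

**Corollary.** *Let $G$ be 2-connected and $n>N$. Every edge of $G$ has an unbiased likelihood ratio test iff $G$ is complete.*

*Proof.* All edges of a complete graph are free. If $G$ is not complete, some vertex $i$ has nonadjacent neighbors $a,b$. Take a shortest path from $a$ to $b$ in $G-i$. If some vertex of this path is not adjacent to $i$, then $G$ has a chordless cycle through $i$. Otherwise $i$ and the second vertex of the path have two nonadjacent common neighbors. In both cases some edge is not free, and Theorem 1(a) applies. ∎

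## 6. Loss of power.

The difference between the two tests can be as large as possible, even for a chordal graph. Let $G_N$ consist of the edge $e=\{i,j\}$ and of $N-2$ further vertices, each adjacent to $i$ and $j$ only. Let $P_\rho$ be the distribution under which $X_i,X_j$ have correlation $\rho$ and all other correlations vanish.

**Theorem 2.** *Fix $\alpha$, and let $n\to\infty$ with $N$ and $\rho$ depending on $n$ so that*
$$
n\ge2N,\qquad \sqrt n\,|\rho|\to\infty,\qquad |\rho|\le\frac{N}{20\,n}.
$$
*For the edge $e$ of $G_N$, the power at $P_\rho$ of the UMPU test of level $\alpha$ tends to one. The power of any likelihood ratio test of size at most $\alpha$ tends to zero. In particular this holds for $n=2N$ and $\rho=1/40$.*

*Proof.* The partial correlation test given all other variables is unbiased. Its power at $P_\rho$ tends to one, because $(n-N)\rho^2\to\infty$. The UMPU test is at least as powerful.

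Put $\gamma=N/n\le1/2$. The assumptions imply $n^{-1/2}=o(\gamma)$ and $N\to\infty$. The statistic $\Lambda$ is invariant under rescaling of the variables, so we may replace $S$ by the sample correlation matrix. Let $r$ be its $(i,j)$ entry, and let $a_k,b_k$ be its $(i,k)$ and $(j,k)$ entries. By (5),
$$
f(t)=\log(1-t^2)+\sum_{k\in C}\log(1-M_k(t)),\qquad 
M_k(t)=U_k^+\,\frac{1+r}{1+t}+U_k^-\,\frac{1-r}{1-t},
$$
where $U_k^\pm=(a_k\pm b_k)^2/(2(1\pm r))$.

In both distributions used below, all the variables $X_k$, $k\in C$, with at most one exception, are independent of each other and of $(X_i,X_j)$. Let $g(t)$ be the sum of $\log(1-M_k(t))$ over these $k$. Each $M_k$ is convex, so $g$ is concave.

The corresponding pairs $(U_k^+,U_k^-)$ are independent. Each is distributed as the squares of two coordinates of a uniform unit vector in $\mathbb R^m$. Thus $EU_k^\pm=1/m$ and $E(U_k^\pm)^2\le3/m^2$. It follows that $\sum U_k^\pm=\gamma(1+o_P(1))$ and $\max U_k^\pm=o_P(1)$. Hence, uniformly for $|t|\le3/4$,
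$$
g'(t)=\gamma\left[\frac{1+r}{(1+t)^2}-\frac{1-r}{(1-t)^2}+o_P(1)\right]. \tag{10}
$$

First we bound the critical value. Fix $l\in C$. Let $X_i,X_l,X_j$ form a Markov chain in which both consecutive correlations equal $1/\sqrt2$, and let all other variables be independent of the chain and of each other. This distribution satisfies $h$. One has
$$
f(t)=\log\big[(1-a_l^2)(1-b_l^2)-(t-a_lb_l)^2\big]+g(t).
$$
Here $r\to1/2$ and $(1-a_l^2)(1-b_l^2)\to1/4$ in probability, and $r-a_lb_l=O_P(n^{-1/2})=o_P(\gamma)$.

Move $t$ from $r$ to $r-\gamma/8$. The main term in the bracket of (10) decreases in $t$, and at $r=1/2$, $t=7/16$ it is below $-0.85$. So with probability tending to one, $g$ increases by at least $3\gamma^2/32$. The first term of $f$ decreases by at most $-\log[1-(1+o_P(1))\gamma^2/16]$, which is at most $5\gamma^2/64$ with probability tending to one.

By (4), $P(\Lambda\ge\gamma^2/64)\to1$. A test of size at most $\alpha$ must therefore have $c\ge\gamma^2/64$ for all large $n$.

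Under $P_\rho$ one has $f(t)=\log(1-t^2)+g(t)$. So $f''\le-2$ and $\Lambda\le f'(r)^2/4$. Since $r=\rho+o_P(\gamma)$, formula (10) gives
$$
\sqrt\Lambda\le\frac{(1+\gamma)|r|}{1-r^2}+o_P(\gamma).
$$
As $|\rho|\le\gamma/20$, the right side is at most $\gamma/10$ with probability tending to one. Hence $P_\rho(\Lambda>c)\to0$. ∎

## 7. Concluding remarks.

For $n>N$ the equivalence found in [9] holds exactly for free edges. For any other edge, the optimal unbiased test is the conditional test (3), and no choice of a constant critical value makes the likelihood ratio test exact. In particular, a Bartlett correction or a beta approximation that depends only on $n$ and on the graph cannot do so.

The theorem concerns the deletion of one edge. When several edges are deleted, further similar tests appear. For example, scale invariance makes the likelihood ratio test of the empty graph similar against every $G$. We have not classified such pairs of graphs. We have also not treated the case $n\le N$, in which the continuity argument of Lemma 2 does not apply.
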